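# The Price of Proper Brave Induction with Predicate Invention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji's proper brave induction asks for a constant-free hypothesis that covers an observation and has an inclusion-minimal set of answer sets. We determine how many bits it costs to replace a brave hypothesis by a proper one. Hypotheses may invent predicates but may not derive background predicates, and answer sets are compared on the original predicates. Length is measured in a code that can quote bit strings and writes lists of variables compactly. Suppose the background knowledge has at most $2^b$ non-isomorphic answer sets over $n$ constants, and a brave hypothesis $H$ with at most $w$ variables per rule extends each of them in at most $2^k$ non-isomorphic ways. If the background orders the constants, there is a proper hypothesis of length at most $|H|+k+2b+O(w+\log n)$. Without an order, the last term becomes $O(w)+(\log n)^{O(1)}$. Normal hypotheses stay normal, and $k+2b-2$ bits are necessary in the worst case. The main tool is an unconditional language compression theorem with logarithmic excess, for nondeterministic quasi-polynomial time.

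**Keywords:** Proper brave induction · Minimum description length · Predicate invention · Answer set programming · Language compression

## 1 Introduction

A learner of nonmonotonic programs must decide when a hypothesis $H$ explains an observation $O$ under background knowledge $B$. *Brave induction* [14] is content with one answer set of $B\cup H$ that satisfies $O$. A brave hypothesis can therefore be very short and say very little. Starting from Shapiro's view that learning should converge on the model that governs the world [16], Ji [8] proposed *proper brave induction*. Among the brave hypotheses without constants, it keeps those whose sets of answer sets are minimal under inclusion.

*Example 1 (after [8, 14]).* Let $B$ list $N$ students, let $O$ give the origin of each, and let
$$H:\quad euro(X)\vee asia(X)\vee usa(X)\leftarrow student(X).$$
This hypothesis covers $O$, but leaves $3^N$ possibilities open. A constant-free hypothesis cannot tell the students apart, so the most it can do is to fix the three totals. If $B$ also orders the students, a hypothesis can single out any of the $3^N$ possibilities. For most of them it then needs about $N\log 3$ bits.

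Learning systems usually prefer short hypotheses, whereas proper brave induction prefers hypotheses with little uncertainty. This paper finds the rate of exchange between these preferences. The setting, fixed in Section 2, allows predicate invention, keeps background predicates out of the heads of hypotheses, and measures length in an economical binary code.

Suppose that $B$ leaves $b$ bits of uncertainty and a brave hypothesis $H$ adds $k$ more, both counted up to isomorphism. Let $H$ have at most $w$ variables per rule. If $B$ orders the $n$ constants, we show that there is a proper hypothesis of length at most
$$|H|+k+2b+O(w+\log n).$$
For unordered $B$, a polylogarithmic term replaces $\log n$. Both coefficients, $1$ and $2$, are optimal. In particular, over a database, proper hypotheses match the minimum description length score $|H|+k$ of every brave hypothesis of bounded width, up to these error terms.

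We first explain why the obvious constructions miss this bound. We then prove a compression theorem for sets of strings, and finally derive the upper and lower bounds for hypotheses.

## 2 Preliminaries

Throughout, $\mathcal L$ is a function-free language with a set $D$ of $n\ge2$ constants and a fixed finite set of predicates. An *interpretation* is a set of ground atoms. Two interpretations are *isomorphic*, written $I\cong J$, if a permutation of $D$ maps one to the other. Logarithms are binary. Hidden constants may depend on the predicates of $\mathcal L$ and on the code of Section 2.3, but not on $n$, $B$ or $H$.

### 2.1 Answer Set Programming

A *program* is a finite set of rules
$$A_1\vee\dots\vee A_i\leftarrow A_{i+1},\dots,A_j,\ not\ A_{j+1},\dots,not\ A_l,$$
whose variables range over $D$. It is *normal* if $i\le1$ in every rule. Its *width* is the largest number of distinct variables in a rule.

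The reduct $P^S$ arises from the ground instances of $P$ by dropping the rules that contain $not\ A$ with $A\in S$, and then dropping all negative literals. We call $S$ an *answer set* of $P$, written $S\in AS(P)$, if it is a minimal model of $P^S$. For a ground program this can be checked in coNP, and in polynomial time if the program is normal.

**Proposition 1 (Splitting [10]).** *If no predicate in a head of $P_2$ occurs in $P_1$, then $AS(P_1\cup P_2)=\bigcup_{S\in AS(P_1)}AS(S\cup P_2)$, where $S$ is read as a set of facts.*

### 2.2 Proper Brave Induction

The predicates of $\mathcal L$ are divided into *background* and *target* predicates. We write $bg(I)$ for the background part of an interpretation $I$.

*Background knowledge* $B$ is any program over the background predicates, and it may contain constants. It is *ordered* if a designated binary predicate is a strict linear order on $D$ in each of its answer sets. An *observation* is a set of ground literals of $\mathcal L$.

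A *hypothesis* is a program with no constants and with no background predicate in a head. It may use *invented* predicates from outside $\mathcal L$. A *world* of $H$ is the restriction to $\mathcal L$ of an answer set of $B\cup H$, and $W(H)$ is the set of these worlds.

**Definition 1.** A hypothesis $H$ is a *brave solution* for $O$ if some world of $H$ satisfies $O$. It is a *proper solution* if, moreover, no brave solution $H'$ has $W(H')\subsetneq W(H)$.

This is Definition 5 of [8] with two changes: invented predicates are allowed and hidden, and hypotheses do not redefine background predicates.

### 2.3 Lengths of Hypotheses

A *code* is a partial map from binary strings onto hypotheses that is computable in polynomial time. The *length* $|H|$ is that of a shortest string mapped to $H$. Since we want exact coefficients, the code must not waste bits on two simple constructs.

The first is a list of variables. A *template* $T$ is a hypothesis whose arguments may also have the forms $\mathbf X$ and $X^a$. For $a\ge1$, the hypothesis $T[a]$ results from expanding $\mathbf X$ to $a$ distinct variables and $X^a$ to $a$ copies of $X$. Different bold letters get disjoint lists.

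The second is a table of bits. For a nonempty string $\sigma$, the program $Tab_a(\sigma)$ consists of the rules
$$\begin{aligned}
pos_1(\mathbf X)&\leftarrow first(\mathbf X),\\
pos_{i+1}(\mathbf Y)&\leftarrow pos_i(\mathbf X),succ(\mathbf X,\mathbf Y)&&(1\le i\le|\sigma|),\\
bit(\mathbf X)&\leftarrow pos_i(\mathbf X)&&(\sigma_i=1\text{ or }i=|\sigma|+1),
\end{aligned}$$
where all predicates are invented and all lists have length $a$.

**Definition 2.** A code is *admissible* if, for each fixed template $T$,
$$|T[a]\cup Tab_a(\sigma)|\le|\sigma|+O(a+\log|\sigma|).$$

For example, write rules symbol by symbol, and give each variable by the difference between its index and that of the preceding variable. Write a table as $a$ in unary followed by $\sigma$. Any code becomes admissible if this format is added behind a flag bit. We fix an admissible code.

### 2.4 Known Results

**Proposition 2 ([15, 5]).** *Let $\mathcal K$ be an isomorphism-closed class of finite ordered relational structures that is in NP (resp. $\Sigma_2^P$). There is a constant-free normal (resp. disjunctive) program $U$, with no input predicate in a head, such that an ordered structure with at least two elements is in $\mathcal K$ if and only if its facts together with $U$ have an answer set.*

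The cited papers use the brave consequence of a query atom. Adding a constraint that demands this atom gives the form above.

**Proposition 3 ([1]).** *There is a map $can$ from interpretations of $\mathcal L$ to strings of a length $\nu=n^{O(1)}$, computable in time $2^{(\log n)^{O(1)}}$, such that $can(I)=can(J)$ if and only if $I\cong J$.*

This is Babai's canonical form, applied to a standard encoding of structures as graphs. For interpretations that contain a designated linear order, such a map is computable in polynomial time: list the truth values of the atoms in that order.

**Proposition 4 ([17]).** *For $0\le m\le\nu$ there are $m'\ge m-O(\log\nu)$ and a map, uniformly computable in time $\nu^{O(1)}$, that assigns a subset of $\{0,1\}^{m'}$ to each string in $\{0,1\}^\nu$, such that the subsets assigned to any $2^m$ strings cover at least half of $\{0,1\}^{m'}$.*

## 3 Motivations

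Symmetry limits what a hypothesis can say. For an interpretation $M$ of $\mathcal L$, let
$$[M]=\{I\mid I\cong M\text{ and }bg(I)\in AS(B)\}.$$

**Proposition 5.** *If $M\in W(H)$, then $[M]\subseteq W(H)$. Hence a brave solution $H$ with $W(H)=[M]$ is proper.*

*Proof.* Since $H$ has no constants, a permutation $\pi$ of $D$ maps $AS(S\cup H)$ onto $AS(\pi S\cup H)$. The first claim follows from Proposition 1. For the second, a brave solution with worlds inside $[M]$ has some world $I\in[M]$, and so it has all of $[I]=[M]$. ∎

Uncertainty should therefore be counted up to isomorphism.

**Definition 3.** $B$ has *uncertainty at most $b$* if its answer sets fall into at most $2^b$ isomorphism classes. $H$ has *uncertainty at most $k$* if, for each $S\in AS(B)$, the worlds of $H$ with background part $S$ fall into at most $2^k$ isomorphism classes. Here $b$ and $k$ are integers.

Suppose that $B$ is an ordered set of facts and that we want to keep just one of the $2^k$ worlds of $H$. There are two obvious methods.

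- We can state the rank of that world, which takes $k$ bits. But checking a rank means counting answer sets. A direct simulation of this count needs polynomially many variables per rule, and writing them can cost far more than $k$ bits.
- We can state a hash function and a value that separate the world from the others. This is easy to check, but the function and the value cost about $k$ bits each.

A hypothesis has a further resource. It can guess *other* answer sets of $B\cup H$ in invented predicates and compare them with the current one. In this way it can confirm that a world is possible, though not that a world is impossible. The next section shows that such positive evidence suffices.

## 4 Isolation by Positive Evidence

In this section $A\subseteq\{0,1\}^\nu$ and $\nu\ge2$.

**Definition 4.** A *positive verifier* is a nondeterministic algorithm $V$ whose runs on an input $(d,y)$ either reject or print a list of strings. It *accepts $(d,y)$ over $A$* if some run prints a list contained in $A$. The description $d$ *isolates $x$ over $A$* if $x$ is the only $y\in\{0,1\}^\nu$ for which $(d,y)$ is accepted over $A$.

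We begin with two standard tools.

**Lemma 1 (Fingerprints [2]).** *Let $x\in A$ and $|A|\le2^b$, where $b\le\nu$. Read strings as integers. There is a prime $q$ such that no other member of $A$ is congruent to $x$ modulo $q$, and the pair $(q,x\bmod q)$ takes $2b+O(\log\nu)$ bits.*

*Proof.* Fewer than $\nu2^b$ primes divide a difference $x-y$ with $y\in A\setminus\{x\}$. So one of the first $\nu2^b$ primes will do, and each of these has $b+O(\log\nu)$ bits. ∎

For a set-valued map $G$, write $G(Y)=\bigcup_{y\in Y}G(y)$.

**Lemma 2.** *For $0\le m\le\nu$ and $e\ge1$ there is a map $G_{m,e}$ from $\{0,1\}^\nu$ to subsets of $\{0,1\}^m$, computable in time $(\nu2^e)^{O(1)}$, such that $G_{m,e}(Y)$ misses less than a $2^{-e}$ fraction of $\{0,1\}^m$ whenever $|Y|\ge2^m$.*

*Proof.* Truncate the outputs in Proposition 4 to an even length $l\le m$ with $l\ge m-O(\log\nu)$. The image of $Y$ still covers at least half of $\{0,1\}^l$.

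The Gabber–Galil graph [6] on $\{0,1\}^l$ has constant degree and polynomial-time computable neighbours. For a constant $\gamma>0$, every set of at most half the vertices grows by a factor of at least $1+\gamma$ when its neighbours are added. Let $C_j$ be the set of vertices at distance more than $j$ from the image of $Y$. Then $C_{j+1}$ and its neighbours lie in $C_j$, so $|C_{j+1}|\le|C_j|/(1+\gamma)$.

It therefore suffices to replace each output by a ball of radius $O(e)$, and then to append all suffixes of length $m-l$. ∎

Put $G_m=G_{m,1}$, and let $g=\nu^{O(1)}$ bound all the sizes $|G_m(y)|$. Put $\Gamma_s=G_{s,e}$ with $e=\lceil\log 2g\rceil$, and let $g'=\nu^{O(1)}$ bound all the sizes $|\Gamma_s(y)|$. Finally, let
$$\lambda=\lceil\log(4gg')\rceil=O(\log\nu).$$
By Lemma 2, for every $Z\subseteq\{0,1\}^m$,
$$|Z|\le2^{m-1}\quad\text{implies}\quad|\{y\in\{0,1\}^\nu\mid G_m(y)\subseteq Z\}|<2^m.\tag{1}$$

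Given $m$ and $s$, we derive three kinds of sets from $A$, where $z\in\{0,1\}^m$ and $r\in\{0,1\}^s$:
$$\begin{aligned}
A_z&=\{y\in A\mid z\in G_m(y)\},\\
A^r&=\{y\in\{0,1\}^\nu\mid r\in\Gamma_s(A_z)\text{ for all }z\in G_m(y)\},\\
A^\circ&=\{y\in\{0,1\}^\nu\mid |A_z|\ge2^{2\lambda}\text{ for all }z\in G_m(y)\}.
\end{aligned}$$
Membership in each of them has a certificate that consists of $\nu^{O(1)}$ members of $A$ and is otherwise checkable in polynomial time. For $A_z$ the certificate is $y$ itself. For $A^r$ it has one suitable member of $A_z$ for each $z\in G_m(y)$. For $A^\circ$ it has $2^{2\lambda}$ distinct members of $A_z$ for each such $z$.

The next lemma is the central step. If some hash value of $x$ is rare, we record it. If all its hash values are common, that fact is itself informative, and a single string $r$ makes it checkable.

**Lemma 3.** *Let $x\in A$, $|A|\le2^k$ and $\lambda\le m\le k\le\nu$. Put $s=k-m+\lambda$. Then at least one of the following holds:*

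1. *for some $z\in\{0,1\}^m$, we have $x\in A_z$ and $|A_z|<2^s$;*
2. *for some $r\in\{0,1\}^s$, we have $x\in A^r$ and $|A^r|<2^m$.*

*Proof.* Suppose that the first alternative fails. Then $|A_z|\ge2^s$ for each of the at most $g$ strings $z\in G_m(x)$. Each of these sets $\Gamma_s(A_z)$ misses less than a $1/(2g)$ fraction of $\{0,1\}^s$. Hence $x\in A^r$ for more than half of all $r$.

Let $Y_r=\{y\in A\mid r\in\Gamma_s(y)\}$. The average size of $Y_r$ is at most $g'2^{k-s}$. So $|Y_r|\le2g'2^{k-s}$ for at least half of all $r$.

Choose $r$ with both properties, and let $Z=G_m(Y_r)$. Then
$$|Z|\le2gg'2^{m-\lambda}\le2^{m-1}.$$
We have $r\in\Gamma_s(A_z)$ if and only if $z\in Z$. Thus $A^r=\{y\mid G_m(y)\subseteq Z\}$, and (1) gives $|A^r|<2^m$. ∎

In either case, the length of the recorded string and the exponent of the new size bound add up to $k+\lambda$. Each use of Lemma 3 thus loses $\lambda$ bits. The next lemma lets us earn these bits in advance.

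**Lemma 4.** *Let $x\in A$, $|A|\le2^k$ and $\lambda\le k\le\nu$. Put $m=k-\lambda$. Then at least one of the following holds:*

1. *for some $z\in\{0,1\}^m$, we have $x\in A_z$ and $|A_z|<2^{2\lambda}$;*
2. *$x\in A^\circ$ and $|A^\circ|<2^{k-\lambda}$.*

*Proof.* If the first alternative fails, then $x\in A^\circ$. Since $\sum_z|A_z|\le g2^k$, at most $g2^{k-2\lambda}\le2^{m-1}$ strings $z$ have $|A_z|\ge2^{2\lambda}$. Apply (1) to the set of these strings. ∎

**Theorem 1.** *There is a positive verifier $V$ with the following properties. Let $x\in A\subseteq\{0,1\}^\nu$ and $|A|\le2^k$, where $2\le k\le\nu$.*

- *(a) For every integer $t\ge1$, some description of length $k+O(t\,k^{1/t}\log\nu)$ isolates $x$ over $A$, and $V$ runs on it in time $\nu^{O(t)}$.*
- *(b) Some description of length $k+O(\log\nu)$ isolates $x$ over $A$, and $V$ runs on it in time $\nu^{O(\log k)}$.*

*Proof.* We repeatedly replace the current set by a derived set that contains $x$, and keep a bound $2^j$ on its size. Initially $j=k$.

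(a) Let $\beta=\lceil k^{1/t}\rceil\ge2$. While $j>2\lambda$, let $m$ be the largest number of the form $2\lambda\beta^i$, with $i\ge0$, that is smaller than $j$. Apply Lemma 3 with $j$ in place of $k$. Record one bit for the alternative used, followed by $z$ or $r$, and update $j$ to $s$ or $m$ respectively.

Since $j\le k\le\beta^t$, there are at most $t$ values of $m$. At each step $m<j\le\beta m$. The first alternative lowers $j$ by $m-\lambda\ge m/2$, and the second lowers it to $m$. So each value of $m$ is used at most $2\beta$ times, and at most once with the second alternative. Each step raises the sum of $j$ and the recorded length by $\lambda+1$. The total recorded length is therefore at most
$$k+2\beta t(\lambda+1).\tag{2}$$

When $j\le2\lambda$, Lemma 1 separates $x$ from the rest of the current set with $O(\log\nu)$ further bits. We also add a header that gives $\nu$, $k$ and $t$. The steps need no delimiters, since $j$ and $m$ can be recomputed as the record is read. This proves the length bound.

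On input $(d,y)$, the verifier checks the fingerprint of $y$ and then guesses a certificate that $y$ is in the last set. The certificate claims that certain strings lie in the preceding set. The verifier treats these claims in the same way, and finally prints all strings claimed to lie in $A$. Some run prints a subset of $A$ exactly when $y$ is in the last set and has the right fingerprint, that is, when $y=x$.

There are at most $k$ steps, because $j$ decreases. A step to $A_z$ leaves the number of claims unchanged. Each of the at most $t$ other steps multiplies it by $\nu^{O(1)}$. So the time is $\nu^{O(t)}$.

(b) Let $t=\lceil\log k\rceil$, so that $\beta=2$. First apply Lemma 4 up to $8t$ times, as long as $j>2\lambda$. Its second alternative records nothing and lowers $j$ by $\lambda$. There are three possible outcomes.

- The first alternative occurs. We record $z$, which has at most $k$ bits, and finish with a fingerprint of $O(\log\nu)$ bits.
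- We reach $j\le2\lambda$. We finish with a fingerprint at once.
- We reach $j=k-8t\lambda>2\lambda$. We continue as in (a), with the same $t$ and $\beta$. The argument for (2) bounds the recorded length by $k-8t\lambda+4t(\lambda+1)\le k$.

The header also gives the outcome and the number of uses of Lemma 4. The total length is $k+O(\log\nu)$. Verification proceeds as before, and at most $9t$ steps multiply the number of claims. So the time is $\nu^{O(\log k)}$. ∎

## 5 The Price of Properness

We now turn descriptions into hypotheses. Running time $n^a$ will cost only $O(a)$ bits, which is why quasi-polynomial time is affordable.

**Lemma 5.** *Let $Q$ be a nondeterministic algorithm (resp. an algorithm with an existential phase followed by a universal phase). Let its input be an interpretation $I$ of $\mathcal L$, listed according to an order of $D$, and a string $\sigma$. There is a normal (resp. disjunctive) template $T$, independent of $n$ and $B$, with the following property. If $0<|\sigma|<n^a$, then $I$ is a world of $T[a]\cup Tab_a(\sigma)$ if and only if $bg(I)\in AS(B)$ and, for some order of $D$, $Q$ accepts $(I,\sigma)$ within $n^a$ steps.*

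*Proof.* For each target predicate $q$, take an invented $\bar q$ and the rules
$$q(X_1,\dots,X_l)\leftarrow not\ \bar q(X_1,\dots,X_l),\qquad \bar q(X_1,\dots,X_l)\leftarrow not\ q(X_1,\dots,X_l).$$
Together with $B$, they produce exactly the interpretations $I$ with $bg(I)\in AS(B)$.

The next rules choose an arbitrary strict linear order on $E=D^a$, and define its first element and its successor relation:
$$\begin{aligned}
&eq(\mathbf X,\mathbf X),\qquad lt(\mathbf X,\mathbf Y)\leftarrow not\ lt(\mathbf Y,\mathbf X),not\ eq(\mathbf X,\mathbf Y),\\
&\leftarrow lt(\mathbf X,\mathbf Y),lt(\mathbf Y,\mathbf Z),not\ lt(\mathbf X,\mathbf Z),\\
&later(\mathbf Y)\leftarrow lt(\mathbf X,\mathbf Y),\qquad first(\mathbf X)\leftarrow not\ later(\mathbf X),\\
&far(\mathbf X,\mathbf Z)\leftarrow lt(\mathbf X,\mathbf Y),lt(\mathbf Y,\mathbf Z),\qquad succ(\mathbf X,\mathbf Y)\leftarrow lt(\mathbf X,\mathbf Y),not\ far(\mathbf X,\mathbf Y).
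\end{aligned}$$
The table then writes $\sigma$, followed by a final 1, into the predicate $bit$ along this order.

We copy $I$ onto the constant tuples by the fact $diag(X^a)$ and, for each predicate $q$ of $\mathcal L$, the rule
$$q^*(X_1^a,\dots,X_l^a)\leftarrow q(X_1,\dots,X_l).$$

The predicates $eq$, $lt$, $bit$, $diag$ and $q^*$ now form an ordered structure with universe $E$. From it one can read off $I$, an order of $D$, and $\sigma$. Every order of $D$ arises in this way. Let $\mathcal K$ be the class of structures for which $Q$ accepts the input so obtained within $|E|$ steps. It is isomorphism-closed and lies in NP (resp. $\Sigma_2^P$).

Take the program $U$ of Proposition 2, with its other predicates renamed apart. Replace each of its variables by a list, and add the result to $T$. Its ground instances over $D$ are those of $U$ over $E$. Applying Proposition 1 to the successive groups of rules proves the claim. ∎

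**Theorem 2 (Upper bound).** *Let $B$ have uncertainty at most $b$. Let $H$ be a hypothesis of width at most $w\ge1$ and uncertainty at most $k\ge2$, and let $M\in W(H)$. There is a hypothesis $H'$, normal if $H$ is normal, such that*
$$W(H')=[M]\qquad\text{and}\qquad|H'|\le|H|+k+2b+\varepsilon.$$
*Each of the following bounds can be achieved.*

1. *If $B$ is ordered, then $\varepsilon=O(w+\log n)$, and $H'$ has width $O(w+\log k)$.*
2. *If $B$ is ordered and $t\ge1$ is an integer, then $\varepsilon=O(w+t\,k^{1/t}\log n)$, and $H'$ has width $O(w+t)$.*
3. *For arbitrary $B$, both $\varepsilon$ and the width of $H'$ are $O(w)+(\log n)^{O(1)}$.*

*In each case $H'$ is a proper solution for every observation that $M$ satisfies.*

*Proof.* Let $can$ have output length $\nu=n^{O(1)}$, with $\nu\ge2$, and running time $n^\kappa$. We can take $\kappa=O(1)$ in the first two cases, and $\kappa=(\log n)^{O(1)}$ in the third. There are at most $2^\nu$ isomorphism classes, so we may assume $b,k\le\nu$.

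For $S\in AS(B)$, put
$$A(S)=\{can(I)\mid I\in W(H)\text{ and }bg(I)=S\}.$$
Then $|A(S)|\le2^k$. By Proposition 5, $A(S)$ depends only on the isomorphism class of $S$.

Let $S_0=bg(M)$. By Lemma 1, choose a fingerprint $f$ of $2b+O(\log n)$ bits that separates $can(S_0)$ within $\{can(S)\mid S\in AS(B)\}$. By Theorem 1, choose a description $d$ that isolates $can(M)$ over $A(S_0)$. Use part (a) in the second case. In the other cases use part (b), and put $t=\lceil\log k\rceil$.

Suppose first that $|H|<\nu$. Let $\sigma$ consist of a flag, a shortest codeword of $H$, the strings $f$ and $d$, and their lengths. Then
$$|\sigma|\le|H|+|d|+2b+O(\log n+\log t).$$
On input $(I,\sigma)$, with $S=bg(I)$, the algorithm $Q$ acts as follows.

1. It rejects unless $can(S)$ has the fingerprint $f$.
2. It runs $V$ on $(d,can(I))$ and, unless $V$ rejects, obtains a list of strings.
3. For each string $y$ in the list, it guesses an interpretation $J$ of $\mathcal L$ and the invented predicates of $H$. It checks that the restriction of $J$ to $\mathcal L$ has canonical form $y$, and that $J\in AS(S\cup H)$.

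For normal $H$ the last check is deterministic. For disjunctive $H$, all minimality checks are postponed to one universal phase. We thus use two fixed algorithms $Q$, one for each kind of program.

Let $S\in AS(B)$. Step 1 passes if and only if $S\cong S_0$, and then $A(S)=A(S_0)$. By Proposition 1, step 3 can succeed if and only if the list is contained in $A(S)$. So $Q$ accepts if and only if $I\cong M$, whichever order of $D$ is used.

The ground program of $H$ has size $|H|^{O(1)}n^w=n^{O(w)}$. Hence, for some $a=O(w+t+\kappa)$, all runs of $Q$ end within $n^a$ steps and $|\sigma|<n^a$.

If instead $|H|\ge\nu$, let $\sigma$ consist of the other flag and $can(M)$ itself. Then $|\sigma|\le|H|+1$, and $Q$ only compares $can(I)$ with this string. The same bounds hold.

Now put $H'=T[a]\cup Tab_a(\sigma)$, with $T$ from Lemma 5. Then $W(H')=[M]$, and the width of $H'$ is $O(a)$. Admissibility gives $|H'|\le|\sigma|+O(a+\log|\sigma|)$. Substituting the bounds on $|d|$, and using $\log k=O(\log n)$, yields the three cases. Properness follows from Proposition 5. ∎

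Theorem 2 and Proposition 5 also show that the proper solutions are exactly the brave solutions whose worlds are pairwise isomorphic.

The two kinds of uncertainty have different prices for a simple reason. The hypothesis $H'$ carries a copy of $H$, so it can test whether other worlds of $H$ exist. It carries no copy of $B$, and sees only one answer set of $B$ at a time. The next theorem shows that this difference cannot be avoided.

**Theorem 3 (Lower bound).** *There are a fixed set of predicates and a fixed normal hypothesis $H_0$ of width 1 with the following property. For all $b\ge1$, $k\ge0$ and $n\ge2b+k$, there are ordered normal background knowledge $B$ and an observation $O$ such that:*

- *$B$ has uncertainty at most $b$;*
- *$H_0$ is a brave solution of uncertainty at most $k$;*
- *every proper solution, normal or disjunctive and of any width, has length at least $2b+k-2$.*

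*Proof.* Let $D=\{1,\dots,n\}$. For $A\subseteq\{0,1\}^n$, let $B_A$ contain the usual order as facts, the facts $mark(1),\dots,mark(k)$, and the rules
$$in(X)\leftarrow not\ out(X),\qquad out(X)\leftarrow not\ in(X).$$
Write $S_x$ for the resulting answer set in which $in$ has characteristic string $x$. For each $x\notin A$, add to $B_A$ a ground constraint that excludes $S_x$. Then $AS(B_A)=\{S_x\mid x\in A\}$.

With target predicate $q$ and invented predicate $\bar q$, let $H_0$ be
$$q(X)\leftarrow mark(X),not\ \bar q(X),\qquad\bar q(X)\leftarrow mark(X),not\ q(X).$$
Over $S_x$ it has one world $M_{x,y}$ for each $y\in\{0,1\}^k$. Since the order is fixed, $[M_{x,y}]=\{M_{x,y}\}$ for $x\in A$.

Let $h=2^{b-1}$, and let $\mathcal H$ be the set of hypotheses of length less than $2b+k-2$. Then $|\mathcal H|<h^22^k$. For $H\in\mathcal H$, put
$$F_H=\{x\in\{0,1\}^n\mid AS(S_x\cup H)\ne\emptyset\}.$$
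This set does not depend on $A$. We choose $A$ in three stages.

First, start with $A_0=\emptyset$, and call $H\in\mathcal H$ *live* if $F_H\cap A_0=\emptyset$. As long as some $x$ lies in $F_H$ for at least $h2^k$ live hypotheses $H$, add it to $A_0$. Each addition removes at least $h2^k$ live hypotheses. So the process stops with $|A_0|<h$.

Second, choose $x\notin A_0$ such that $F_H\ne\{x\}$ for all $H\in\mathcal H$. This is possible because $h+h^22^k\le2^n$. Fewer than $h2^k$ live hypotheses have $x\in F_H$. So there is a $y$ such that fewer than $h$ live hypotheses have $M_{x,y}$ as their only world over $S_x$.

Third, for each of these hypotheses $H$, pick $x_H\in F_H\setminus\{x\}$. Let $A$ consist of $A_0$, $x$ and all the strings $x_H$. Then $|A|<2h=2^b$.

Let $B=B_A$, and let $O$ be the set of all ground literals true in $M_{x,y}$. By Theorem 2, a proper solution $H$ has $M_{x,y}$ as its only world. In particular $F_H\cap A=\{x\}$. If $H\in\mathcal H$, then $H$ is live and was treated in the third stage. This gives $x_H\in F_H\cap A$, a contradiction. ∎

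For $n=2b+k$, Theorems 2 and 3 agree up to $O(\log n)$ bits. The program $B$ in Theorem 3 may be exponentially large.

We can now compare the two preferences from the introduction. Suppose that $B$ has one answer set, as a database or a stratified program without constraints does. Let $u(H)$ be the number of isomorphism classes in $W(H)$. For an observation $O$, let $\mu_w(O)$ be the minimum of the two-part score $|H|+\log u(H)$ over brave solutions of width at most $w$. Let $\mu(O)$ be the minimum over all brave solutions, and let $\ell(O)$ be the least length of a proper solution.

**Corollary 1.** *Let $B$ have one answer set, and let $O$ have a brave solution of width at most $w$. Then*
$$\mu(O)\le\ell(O)\le\mu_w(O)+O(w)+(\log n)^{O(1)}.$$
*If $B$ is ordered, the last term can be replaced by $O(\log n)$.*

*Proof.* A proper solution has $u(H)=1$, which gives the first inequality. For the second, apply Theorem 2 with $b=0$ to a hypothesis that attains $\mu_w(O)$ and to one of its worlds that satisfies $O$. ∎

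Finally, the normal case of Theorem 2 fails without predicate invention.

*Example 2.* Let $B$ consist of the $edge$ facts of two disjoint directed cycles, of lengths $l\ge3$ and $l+1$. Let $H$ be
$$red(X)\leftarrow not\ blue(X),\qquad blue(X)\leftarrow not\ red(X),\qquad\leftarrow edge(X,Y),red(X),blue(Y).$$
It has four worlds. In $M$, let the short cycle be red and the long one blue. In $M'$, exchange the colours. Then $M\not\cong M'$.

Let $H'$ be a normal hypothesis of width at most $l/2$, without invented predicates, such that $M\in W(H')$. Any $l/2$ or fewer vertices of a cycle induce a union of paths, and this union is also an induced subgraph of the other cycle. So each assignment to the variables of a rule has a counterpart that makes the same atoms true in $M'$ as it does in $M$, and conversely. Hence $M'$ is a model of $H'$.

Now compute the least models of the reducts for $M$ and $M'$ in stages, starting from $B$. The stages lie within $M$ and $M'$ respectively, and they are invariant under rotations of each cycle. So each stage contains all or none of the red atoms, and all or none of the blue atoms. By induction, using counterparts, the two computations gain the same colours at the same stages. Thus $M'\in W(H')$.

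A normal hypothesis without invented predicates that has $W(H')=[M]$ therefore needs width greater than $l/2$. Its length is then $n^{\Omega(1)}$, although $b=0$ and $k=2$.

## 6 Related Work

Sakama and Inoue [14] introduced brave induction. Ji [8] defined its proper variant, gave procedures that reduce the set of answer sets, and bounded the complexity of the associated decision problems. Law, Russo and Broda [9] studied the complexity and generality of frameworks for learning answer set programs. We are not aware of an earlier bound on the length of proper hypotheses in terms of uncertainty.

Charging a hypothesis for both its size and its generality is familiar from Muggleton's work on learning from positive data [11]. For unrestricted computation, the corresponding relation between two-part codes and Kolmogorov complexity is classical [19]. Its proof enumerates all possibilities, which is the first method rejected in Section 3.

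Theorem 1 belongs to the study of *language compression*. Buhrman, Fortnow and Laplante [2] obtained deterministic distinguishing descriptions of length $2k+O(\log\nu)$. Buhrman, Laplante and Miltersen [3] showed that the factor 2 is necessary relative to an oracle. Theorem 3 transfers their use of cover-free families to background knowledge and adds the term $k$. Its first stage follows the greedy deletion used in bounds for such families [13].

For nondeterministic polynomial time, Buhrman, Lee and van Melkebeek [4] obtained length $k+O((\sqrt k+\log\nu)\log\nu)$, which is the best published unconditional bound that we know. Theorem 1(a) replaces $\sqrt k$ by any fixed positive power of $k$. Theorem 1(b) reaches excess $O(\log\nu)$, at the cost of quasi-polynomial time. Vinodchandran and Zimand [20] reached that excess in deterministic polynomial time, for sets in PSPACE/poly and under a hardness assumption.

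Two ideas in Section 4 come from earlier work. Confirming that a set is large by hitting a prescribed hash value goes back to Goldwasser and Sipser [7]. Passing repeatedly to the strings whose neighbours are all overloaded, as in Lemma 4, is used in [12, 18]. The new step is Lemma 3, together with its recursive use and the payment of its losses through Lemma 4.

## 7 Conclusion

With predicate invention and an admissible code, a proper hypothesis costs one extra bit per bit of uncertainty in a brave hypothesis, and two extra bits per bit of uncertainty in the background knowledge. Both rates are optimal in the worst case. For hypotheses of bounded width, the error is logarithmic in the number of constants over ordered backgrounds, and polylogarithmic in general.

These results concern the existence of short hypotheses, and give no efficient way to find them. We leave open whether logarithmic error can be attained while the width stays bounded, and whether it can be attained without an order. The construction uses default negation, so the corresponding question for clausal theories also remains.
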